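# The Cost of Finding the Large Atoms of Multivariate Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial information decomposition of Williams and Beer has doubly exponentially many atoms, and its authors asked how these could be calculated efficiently. We show that, for $n$ predictors, all atoms of at least $\varepsilon$ bits can be found and evaluated exactly from $O(n^{W/\varepsilon}+n)$ marginals. Here $W$ is the mutual information plus the conditional dual total correlation of the predictors. A table of $m$ observations has $W\le\log m$, so for fixed $\varepsilon$ the running time is quasi-polynomial. We then prove matching worst-case lower bounds. An algorithm that sees only entropies and specific informations cannot use substantially fewer marginals, whichever nonnegative decomposition it computes. Our other bounds apply to all algorithms, for $I_{\min}$ and for every nonnegative redundancy measure that depends only on the source–target marginals. Under the strong exponential time hypothesis, the exponent $(\log m)/\varepsilon$ cannot be reduced by any constant factor. Under the exponential time hypothesis, quasi-polynomial time is needed even to tell whether one atom of a binary system is zero or at least $0.04$ bits.

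## I. Introduction

Partial information decomposition has become a standard way of asking how a group of variables carries information about a target, with applications to neural coding, gene regulation and machine learning [1, 2]. Most of these applications involve only two or three predictors. The systems that motivate them usually have hundreds.

One obstacle is cost. Williams and Beer noted that the number of atoms grows like the Dedekind numbers, and they posed the problem of calculating atoms efficiently in larger systems [1]. They suggested pruning the redundancy lattice and exploiting Markov properties.

Later work has followed two main routes. The first speeds up the Möbius inversion. Jansma, Mediano and Rosas [3] obtain the full decomposition for five predictors and a direct formula for the top atom, but the cost of the full decomposition remains doubly exponential. The second route avoids individual atoms of the full system, by computing averages over the lattice [4] or by compressing the predictors [5]. We know of no earlier method that locates the large atoms in subexponential time, and of no lower bound on the cost of doing so.

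Here we supply both. We begin with an inequality that limits the size of an atom in any nonnegative decomposition. Combined with a partition technique for submodular functions [6, 7], it confines the atoms of at least $\varepsilon$ bits to a small part of the lattice. For $I_{\min}$, this yields an algorithm that is quasi-polynomial in the size of the data when $\varepsilon$ is fixed. We then construct systems showing that the algorithm is essentially optimal. The bound on the number of marginals is unconditional. The bounds on running time assume standard hypotheses about satisfiability, and they cover every nonnegative measure that depends only on source–target marginals.

## II. The Cost of Partial Information

Let $S$ be a target and $\mathbf R=(R_1,\dots,R_n)$ a vector of predictors, all with finitely many values. Logarithms are to base 2. A *source* is a nonempty set $A\subseteq[n]=\{1,\dots,n\}$, and $R_A$ denotes the corresponding predictors.

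Atoms are indexed by nonempty collections $\alpha$ of sources, none containing another. Write $\uparrow\!\alpha$ for the family of sets that contain a member of $\alpha$, and $\alpha^*$ for the maximal subsets of $[n]$ outside $\uparrow\!\alpha$. We say that the atom is *accessible* from the sets in $\uparrow\!\alpha$ (cf. [8]). A *nonnegative decomposition* is any choice of numbers $\Pi(\alpha)\ge0$ with

$$I(S;R_A)=\sum_{\alpha:\,A\in\uparrow\alpha}\Pi(\alpha)\qquad\text{for all }A.\tag{1}$$

Williams and Beer build theirs from the specific information

$$i_s(A)=D\big(p(r_A\mid s)\,\|\,p(r_A)\big),$$

which vanishes at $A=\emptyset$, is nondecreasing in $A$, and averages to $I(S;R_A)$ [1]. Their atoms are the unique solution of

$$I_{\min}(S;\alpha)=\sum_s p(s)\min_{A\in\alpha}i_s(A)=\sum_{\beta:\,\alpha\subseteq\uparrow\beta}\Pi_{\min}(\beta).\tag{2}$$

Their closed form for this solution (see also [9]) can be rearranged as

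$$\Pi_{\min}(\alpha)=\sum_s p(s)\Big[\min_{A\in\alpha}i_s(A)-\max_{B\in\alpha^*}i_s(B)\Big]_+ ,\tag{3}$$

where $[x]_+=\max(x,0)$ (Lemma 1). An atom is therefore an average gap between the sets that can access it and those that cannot. Examining all $2^n$ sets always suffices to evaluate it. Doing better is difficult because $\alpha^*$ can be exponentially larger than $\alpha$, and because we do not know in advance which atoms deserve attention.

We measure cost in two ways. In the *query model*, an algorithm knows $p(s)$ and may request the marginal quantities $H(R_A)$ and $(i_s(A))_s$ for any set $A$. Each request is one query. Lattice pruning as proposed in [1] belongs to this model.

In the *table model*, the algorithm receives $m$ equally likely observations of $(S,\mathbf R)$, with repetitions allowed, and may process them in any way. We write $L$ for the length of the input. When a collection $\alpha$ or a rational threshold $\varepsilon$ is also given, $\alpha$ is listed explicitly and the numerator and denominator of $\varepsilon$ are written in unary.

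## III. Measuring the Room for Large Atoms

Suppose an atom is inaccessible from $B$ but accessible from $B\cup\{j\}$. Subtracting two instances of Eq. (1) gives

$$\Pi(\alpha)\le I(S;R_j\mid R_B).\tag{4}$$

One would like to discard a predictor as soon as the right side becomes small. Synergy prevents this, since a useless predictor can become useful when $B$ grows. We therefore use the larger quantity

$$d(j\mid B)=H(R_j\mid R_B)-H(R_j\mid S,R_{[n]\setminus j}),\qquad j\notin B.\tag{5}$$

This is the uncertainty remaining in $R_j$, less the private noise that no other variable explains. It can only decrease as $B$ grows. If the predictors are revealed one at a time, in any order, these quantities sum to

$$W=H(\mathbf R)-\sum_{j}H(R_j\mid S,R_{[n]\setminus j}).\tag{6}$$

Equivalently, $W$ is $I(S;\mathbf R)$ plus Han's dual total correlation [10] of the predictors conditional on $S$.

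Three facts indicate the size of $W$ (Lemma 2).

- For a table, $W\le H(\mathbf R)\le\log m$, however many predictors there are.
- If the predictors are conditionally independent given $S$, then $W=I(S;\mathbf R)$.
- If they are conditionally independent given $S$ and a hidden variable $Z$, then $W\le I(S,Z;\mathbf R)$.

## IV. Finding the Large Atoms

Fix $\varepsilon>0$, call an atom *large* if it is at least $\varepsilon$, and put $k=\lfloor W/\varepsilon\rfloor$.

Given a set $A$, scan $j=1,\dots,n$ while maintaining a set $B$, initially empty. If $d(j\mid B)<\varepsilon$, skip $j$. Otherwise *test* $j$, and add it to $B$ if $j\in A$. The sets $A$ that lead to the same final $B$ form a *cell*. This partition is the one that Gupta, Hardt, Roth and Ullman [6] introduced for submodular functions. Feldman, Kothari and Vondrák [7] recast it as a decision tree.

Each addition to $B$ uses at least $\varepsilon$ of the total $W$, so the number of cells is at most

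$$\binom n{\le k}=\sum_{i\le k}\binom ni\le n^k+1 .$$

Each cell consists of all sets between a smallest set, its *bottom*, and a largest set, its *top*. By Eq. (4), the sets in a cell all have access to the same large atoms. It follows that every large atom of every nonnegative decomposition satisfies

$$|A|\le k\ \text{ for all }A\in\alpha,\qquad |\alpha|+|\alpha^*|\le\binom n{\le k}\tag{7}$$

(Theorem 1).

For example, let $S$ and $K$ be independent fair bits, let $R_1,\dots,R_{n-1}$ be copies of $K$, and let $R_n=S\oplus K$. With $\varepsilon=1$, the scan records only the first copy of $K$ in $A$, if there is one, and whether $n\in A$. The $2^n$ sets fall into $2n$ cells.

For a large atom, the minimum in Eq. (3) is attained at a bottom and the maximum at a top. We can therefore assign to each cell the interval from $i_s(\text{bottom})$ to $i_s(\text{top})$, sort these intervals, and read the large atoms from the gaps between them. This finds all large atoms of $I_{\min}$, with their exact values, using at most

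$$2\binom n{\le k}+n+1\tag{8}$$

queries. For a table, the time is at most

$$n^{W/\varepsilon}L^{O(1)}\le n^{(\log m)/\varepsilon}L^{O(1)}\tag{9}$$

(Theorem 2). Reporting zero for all other atoms approximates every entry of the decomposition to within $\varepsilon$.

For fixed $\varepsilon$, the bound (9) is $L^{O(\log L)}$. Equation (8) also quantifies the benefit of a Markov property. For a binary target and conditionally independent predictors, $O(n^{1/\varepsilon}+n)$ queries suffice.

## V. Why the Search Cannot Be Shortened

We first consider queries. In a threshold secret sharing scheme [11], any $k$ predictors determine $S$ and any $k-1$ reveal nothing. All the information then lies in one atom, whichever nonnegative decomposition is used (see [12] for the connection between the two subjects). A single extra linear dependence destroys this atom while changing the answer to only one query. Hiding a dependence in this way is a standard device in matroid theory [13].

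The result is that, for $2\le k\le n$, deterministically deciding whether one specified atom equals $\varepsilon$ or $0$ can require

$$\binom{n+1}{k}\tag{10}$$

queries on systems with $W\le k\varepsilon$ (Theorem 3). For $k\le n/3$, this is within a factor of four of Eq. (8). For $I_{\min}$, at least $\binom nk$ queries are needed even when the predictors are conditionally independent.

An algorithm with access to the table is not restricted in this way. One might also hope that another redundancy measure would be cheaper. Call a measure *channel-based* if it gives a nonnegative decomposition for every number of predictors and depends only on the separate source–target marginals (Appendix A). This class contains $I_{\min}$ and the minimum mutual information. The following three statements hold for every channel-based measure. ETH and SETH denote the exponential time hypothesis and its strong form (Appendix B).

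First, under SETH the exponent in Eq. (9) is sharp, including its leading constant. For every fixed rational $\varepsilon>0$ and every $\delta\in(0,1)$, no algorithm evaluates a given large atom to within $1/m$ in time

$$n^{(1-\delta)(\log m)/\varepsilon}L^{O(1)}\tag{11}$$

(Theorem 4). Since $W\le\log m$, the same holds with $W$ in place of $\log m$.

Second, under ETH neither binary data nor coarse approximation removes the quasi-polynomial cost. With all variables binary, no algorithm distinguishes

$$\Pi(\alpha)=0\qquad\text{from}\qquad\Pi(\alpha)\ge0.04\tag{12}$$

in time $L^{o(\log L)}$. With a binary target and predictors on a sufficiently large fixed alphabet, $0.04$ can be replaced by any constant below one bit (Theorem 5).

Third, the restriction to large atoms is needed. Deciding whether a given atom vanishes is NP-hard. Under SETH it cannot be done in time $2^{(1-\delta)n}L^{O(1)}$ for any $\delta>0$ (Theorem 6).

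The three constructions share one idea. The predictors are divided into groups, and $\alpha$ lists the ways of taking too many predictors from one group. A member of $\alpha^*$ then makes one choice in each group, and we arrange for these choices to encode a candidate solution of a Boolean formula. Solutions are more informative about $S$ than other candidates, so they narrow the gap that defines the atom. The grouping of formulas follows familiar reductions [14, 15]. The additional work is to create the required information gaps with a short table.

## VI. Discussion

The Dedekind numbers greatly overstate the cost of finding the main terms of the Williams–Beer decomposition. That cost is governed by $W/\varepsilon$, which depends on the statistical dependence in the system and need not grow with its size. Under the stated hypotheses, quasi-polynomial time is both sufficient and necessary for tables at a fixed small threshold, and no other channel-based measure improves on $I_{\min}$ in the worst case.

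These results have limits. A system may spread its information over very many small atoms. Our algorithm then certifies that none is large, but it does not evaluate sums of small atoms. The sharp constants in Theorems 4 and 6 use predictor alphabets that grow with the input, and we have not determined the best constants for binary predictors. Finally, a nonnegative decomposition that is not channel-based is covered by Theorems 1 and 3, but not by our bounds on running time.

## Appendix A: Channel-Based Measures of Redundancy

**Definition 1.** A *channel-based measure* assigns a number $I_\cap(S;X_1,\dots,X_r)$ to every nonempty finite list of finite random variables jointly distributed with $S$, subject to three conditions.

1. $I_\cap(S;X)=I(S;X)$.
2. For every system $(S,\mathbf R)$ there are numbers $\Pi(\beta)\ge0$ such that, for all sources $A_1,\dots,A_r$, the value $I_\cap(S;R_{A_1},\dots,R_{A_r})$ is the sum of the atoms accessible from every $A_i$.
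3. The value depends only on the distributions of the pairs $(S,X_i)$.

The atoms in condition 2 are unique by Möbius inversion. Condition 3 is the multivariate form of Assumption $(*)$ of Bertschinger et al. [16]. Lemma 1 shows that $I_{\min}$ is channel-based, and the same proof applies to $\min_i I(S;X_i)$.

**Definition 2.** $Y$ is a *garbling* of $X$ if $p(y\mid s)=\sum_x q(y\mid x)p(x\mid s)$ for some stochastic matrix $q$ [17]. Two variables are *equivalent* if each is a garbling of the other.

## Appendix B: Complexity Theory Definitions

We use the hypotheses of Impagliazzo, Paturi and Zane [18, 19] in the following forms. The form of ETH given here is equivalent to the usual one by the sparsification lemma [19].

**Definition 3 (ETH).** Satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $2^{o(M)}$.

**Definition 4 (SETH).** For every $\gamma>0$ there is a $w$ such that satisfiability of $w$-CNF formulas with $N$ variables cannot be decided in time $O(2^{(1-\gamma)N})$.

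For fixed $w$ we may assume $M=N^{O(1)}$, by removing repeated clauses. A partial assignment *satisfies* a clause if it makes one of the clause's literals true.

## Appendix C: Supporting Proofs

**Lemma 1.** *Equation (3) holds.*

*Proof.* For $t>0$, the family $U_{s,t}=\{A:i_s(A)\ge t\}$ is closed under supersets and omits $\emptyset$. It is therefore empty or equal to $\uparrow\!\beta$ for exactly one $\beta$. Let $\ell_s(\beta)$ be the length of $\{t>0:U_{s,t}=\uparrow\!\beta\}$.

For any nonempty family $\alpha$ of sources, $\min_{A\in\alpha}i_s(A)$ is the length of $\{t>0:\alpha\subseteq U_{s,t}\}$. This length is $\sum_{\beta:\alpha\subseteq\uparrow\beta}\ell_s(\beta)$. Hence $\sum_sp(s)\ell_s(\beta)$ solves Eq. (2). Finally, $U_{s,t}=\uparrow\!\alpha$ exactly when $\max_{B\in\alpha^*}i_s(B)<t\le\min_{A\in\alpha}i_s(A)$. ∎

**Lemma 2.** *The quantity $d(j\mid B)$ is nonincreasing in $B$ and is at least $I(S;R_j\mid R_B)$. For distinct $j_1,\dots,j_r$,*

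$$\sum_{i=1}^r d(j_i\mid\{j_1,\dots,j_{i-1}\})\le W.$$

*The three facts about $W$ in Section III also hold.*

*Proof.* Conditioning reduces entropy. This gives the monotonicity, and it gives $H(R_j\mid S,R_{[n]\setminus j})\le H(R_j\mid S,R_B)$, which is the second claim. In particular $d\ge0$. Extend $j_1,\dots,j_r$ to an ordering of $[n]$. By the chain rule the extended sum equals $W$, which proves the displayed inequality.

The bound $W\le H(\mathbf R)$ is immediate. If the predictors are conditionally independent given $(S,Z)$, then

$$\sum_jH(R_j\mid S,R_{[n]\setminus j})\ge\sum_jH(R_j\mid S,Z,R_{[n]\setminus j})=H(\mathbf R\mid S,Z).$$

Thus $W\le I(S,Z;\mathbf R)$, with equality when $Z$ is constant. ∎

**Theorem 1.** *Let $k=\lfloor W/\varepsilon\rfloor$. The cells partition the subsets of $[n]$ into at most $\binom n{\le k}$ intervals, whose bottoms have at most $k$ elements. In any nonnegative decomposition, if $\Pi(\alpha)\ge\varepsilon$, then $\uparrow\!\alpha$ is a union of cells and Eq. (7) holds.*

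*Proof.* Suppose a scan ends with $B$. Just before step $j$ its current set is $B\cap[j-1]$, so $B$ determines which indices were tested. Let $X$ be the set of tested indices outside $B$. A set $A$ produces this scan exactly when $B\subseteq A\subseteq[n]\setminus X$, so the cell is an interval with bottom $B$. Lemma 2 gives $\varepsilon|B|\le W$.

Suppose that $\uparrow\!\alpha$ contains some but not all of this cell. Then it contains the top and omits the bottom. Adding the skipped indices to $B$ one at a time, we find a set $A\supseteq B$ and a skipped index $j$ with $A\notin\uparrow\!\alpha$ and $A\cup\{j\}\in\uparrow\!\alpha$. By Eq. (4) and Lemma 2,

$$\Pi(\alpha)\le I(S;R_j\mid R_A)\le d(j\mid A)\le d(j\mid B\cap[j-1])<\varepsilon .$$

Hence $\uparrow\!\alpha$ is a union of cells whenever $\Pi(\alpha)\ge\varepsilon$. Each member of $\alpha$ is then the bottom of a cell inside $\uparrow\!\alpha$, and each member of $\alpha^*$ is the top of a cell outside it. This gives Eq. (7). ∎

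**Theorem 2.** *Let $k=\lfloor W/\varepsilon\rfloor$. All $\alpha$ with $\Pi_{\min}(\alpha)\ge\varepsilon$ can be listed, with their exact values, using at most $2\binom n{\le k}+n+1$ queries. For a table and rational $\varepsilon$, this takes time $\binom n{\le k}L^{O(1)}$.*

*Proof.* A query determines $H(S,R_A)=H(S)+H(R_A)-\sum_sp(s)i_s(A)$. Querying $[n]$ and the sets $[n]\setminus j$ therefore gives $W$ and the second term of Eq. (5).

Enumerate the cells by following both branches at every tested index. Once $|B|=k$, Lemma 2 shows that no further index is tested. The enumeration thus queries only sets of size at most $k$, and the bottoms are also of this size. Querying the tops brings the total to at most (8).

For each $s$, sort the cells by $i_s(\text{bottom})$. A *cut* divides this list into a nonempty lower part and a nonempty upper part. Its *gap* is the least value of $i_s(\text{bottom})$ in the upper part minus the greatest value of $i_s(\text{top})$ in the lower part.

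If the gap is positive, monotonicity of $i_s$ shows that the upper cells together form $\{A:i_s(A)\ge t\}$ for some $t>0$. This family is $\uparrow\!\alpha$ for some $\alpha$, and the gap equals the bracket in Eq. (3). Conversely, suppose that $\uparrow\!\alpha$ is a union of cells and that its bracket for $s$ is positive. Then its cells come last in the list for $s$, and they form the upper part of a cut with positive gap.

Group the cuts of positive gap by their upper parts, and within each group add the gaps with weights $p(s)$. Each total is exactly $\Pi_{\min}(\alpha)$ for the corresponding $\alpha$. By Theorem 1, every large atom occurs. Retain the totals that are at least $\varepsilon$.

For the time bound, note that there are at most $m$ outcomes $s$ and at most $2^n$ cells, so sorting costs polynomially many comparisons per cell. The first $i$ cells of two lists coincide exactly when the greatest position in the second list, among the first $i$ cells of the first list, is $i$. One pass for each pair of outcomes therefore groups the cuts.

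At most $(\log m)/\varepsilon$ totals are retained. For each, the members of $\alpha$ are the bottoms $B$ of upper cells for which every $B\setminus j$, $j\in B$, lies in a lower cell. The scan locates the cell of any set. Finally, all entropies, weighted specific informations $p(s)i_s(A)$ and totals have the form $m^{-1}\log q$, where $q$ is rational with $O(m\log m)$ bits. The same holds for $W$ with $O(nm\log m)$ bits. All comparisons can thus be made exactly in polynomial time. ∎

**Theorem 3.** *Let $2\le k\le n$, and let $\alpha$ consist of all $k$-element sources. There are an $\varepsilon>0$ and a family of systems with $W\le k\varepsilon$ with the following properties. In every nonnegative decomposition, $\Pi(\alpha)=\varepsilon$ for one system and $\Pi(\alpha)=0$ for the others. Distinguishing the two cases requires $\binom{n+1}k$ queries deterministically, and a third as many in expectation if error probability $1/3$ is allowed.*

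*For $\Pi_{\min}$, the same holds with $\binom nk$ in place of $\binom{n+1}k$ for a family whose predictors are conditionally independent given $S$.*

*Proof.* Take a prime $Q>\binom{n+1}{k-1}$ and put $\varepsilon=\log Q$. We choose vectors $u_0,\dots,u_n\in\mathbb F_Q^k$.

For the *reference* system, start with a basis and choose each further vector outside the span of every $k-1$ earlier vectors. This is possible because fewer than $Q$ proper subspaces cannot cover $\mathbb F_Q^k$. Any $k$ of the resulting vectors are independent.

For each $k$-element set $C\subseteq\{0,\dots,n\}$ we form a *variant*. Assign $k-1$ independent vectors and their sum to the indices in $C$, and continue by the same rule. Then any $k-1$ vectors are independent, and $C$ is the only dependent $k$-element set. The rank function differs from that of the reference system only at $C$.

In each case let $X$ be uniform on $\mathbb F_Q^k$, and set $S=u_0\cdot X$ and $R_j=u_j\cdot X$. Then $S$ is uniform, $W\le H(\mathbf R)\le k\varepsilon$, and

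$$H(R_A)=\varepsilon\operatorname{rank}A,\qquad i_s(A)=\varepsilon\big(1+\operatorname{rank}A-\operatorname{rank}(A\cup\{0\})\big).$$

The variant for $C$ therefore differs from the reference system only on the query $C\setminus\{0\}$. These queries are distinct for distinct $C$.

In the reference system, sets of size $k-1$ carry no information and sets of size $k$ carry all of it. By Eq. (1), a positive atom is accessible from none of the former and from all of the latter. It must be $\alpha$, so $\Pi(\alpha)=\varepsilon$.

In a variant with $0\notin C$, the source $C\in\alpha$ carries no information. In a variant with $0\in C$, the source $C\setminus\{0\}\notin\uparrow\!\alpha$ carries all of it. In both cases Eq. (1) forces $\Pi(\alpha)=0$.

A correct deterministic algorithm must thus make all $\binom{n+1}k$ distinguishing queries when run on the reference system. A randomized algorithm must make each of them with probability at least $1/3$.

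For the last assertion, take $S=X$ and use only the variants with $C\subseteq[n]$. The predictors are functions of $S$, and hence conditionally independent. Now $H(R_A)=i_s(A)=\varepsilon\operatorname{rank}A$. Equation (3) gives $\Pi_{\min}(\alpha)=\varepsilon$ in the reference system and $0$ in each variant, and the same argument applies. ∎

For $2\le k\le n/3$ we have $\binom n{\le k}\le2\binom nk$ and $n+1\le4\binom n{k-1}$. The bound (8) is then at most $4\binom{n+1}k$.

In the remaining statements, $\Pi$ denotes the atoms of an arbitrary channel-based measure, and $\emptyset\notin\alpha^*$.

**Lemma 3.**

*(a) If $V$ is a garbling of $R_A$ for every $A\in\alpha$, and $R_B$ is a garbling of $U$ for every $B\in\alpha^*$, then $\Pi(\alpha)\ge I(S;V)-I(S;U)$.*

*(b) If $A\in\alpha$, $B\in\alpha^*$, and one of $R_A,R_B$ is a garbling of the other, then $\Pi(\alpha)\le[I(S;R_A)-I(S;R_B)]_+$.*

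*Proof.* We use one consequence of Eq. (1). If $X$ and $Y$ are predictors with $I(S;Y\mid X)=0$, then every positive atom accessible from $Y$ is accessible from $X$. Otherwise that atom would contribute to $I(S;X,Y)-I(S;X)$.

(a) The only atom accessible from all members of $\alpha$ and from no member of $\alpha^*$ is $\alpha$ itself. By inclusion–exclusion,

$$\Pi(\alpha)=\sum_{\mathcal B\subseteq\alpha^*}(-1)^{|\mathcal B|}\,I_\cap\big(S;(R_A)_{A\in\alpha\cup\mathcal B}\big).\tag{C1}$$

Form a new system with predictors $V$, $U$, $(X_A)_{A\in\alpha}$ and $(X_B)_{B\in\alpha^*}$. First draw $V$ and $U$ given $S$. Draw each $X_A$ given $(S,V)$ so that $(S,X_A,V)$ is distributed as $S$, $R_A$ and the output of the garbling applied to $R_A$. Draw each $X_B$ by applying its garbling to $U$.

Each $X_A$ or $X_B$ has the same joint distribution with $S$ as the source it replaces. By condition 3, the sum (C1) is unchanged by the replacement. It now equals the total of the new atoms that are accessible from every $X_A$ and from no $X_B$.

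Since $I(S;V\mid X_A)=0$ and $I(S;X_B\mid U)=0$, this total includes every positive atom that is accessible from $V$ but not from $U$. Those atoms sum to at least $I(S;V)-I(S;U)$.

(b) Nonnegativity gives $\Pi(\alpha)\le I(S;R_A)-I_\cap(S;R_A,R_B)$. By condition 3, we may evaluate the redundancy in a two-predictor system in which one variable is obtained by garbling the other. By the opening observation, it equals the smaller of the two mutual informations. ∎

**Lemma 4.** *Let $J$ be uniform on $\Lambda$ labels and independent of $S$, and suppose every predictor includes $J$. Suppose that, given any label, each source in $\alpha\cup\alpha^*$ either determines $S$ or is independent of $S$. Let $\nu(A)$ count the labels at which $A$ determines $S$. Then*

$$\Pi(\alpha)=\frac{H(S)}{\Lambda}\Big[\min_{A\in\alpha}\nu(A)-\max_{B\in\alpha^*}\nu(B)\Big]_+ .$$

*Proof.* Each such $R_A$ is equivalent to the erasure channel that reveals $S$ with probability $\nu(A)/\Lambda$. In one direction, decode $S$ at the labels where $A$ determines it, and erase at the others. In the other direction, draw a label of the appropriate kind and then draw $R_A$ from its conditional distribution. After an erasure this does not require knowing $S$.

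This erasure channel carries $H(S)\nu(A)/\Lambda$ bits, and erasure channels are totally ordered by garbling. Apply both parts of Lemma 3 at the minimizing $A$ and the maximizing $B$, and use $\Pi(\alpha)\ge0$. ∎

The next lemma is a form of the powering construction of Alon, Goldreich, Håstad and Peralta [20].

**Lemma 5.** *Let $Q=2^b$ and $e\ge b$. There is an explicit family of $4^e$ additive maps $h:\mathbb F_2^D\to\mathbb F_Q$ with the following property. For $v\ne0$ and $h$ uniform in the family, the distribution of $h(v)$ is a mixture of the uniform distribution and the point mass at $0$, with weight at most $D/2^e$ on the point mass.*

*Proof.* Fix a surjective $\mathbb F_2$-linear map $\lambda:\mathbb F_{2^e}\to\mathbb F_Q$. For $x,y\in\mathbb F_{2^e}$, let $h_{x,y}(v)=\lambda\big(y\sum_iv_ix^{i-1}\big)$. If $v\ne0$, the polynomial has fewer than $D$ roots. At a root the value is $0$. At any other $x$ it is uniform as $y$ varies. ∎

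**Theorem 4.** *Assume SETH, and fix a channel-based measure, a rational $\varepsilon>0$ and $\delta\in(0,1)$. No algorithm, given a table and an $\alpha$ with $\Pi(\alpha)\ge\varepsilon$, computes $\Pi(\alpha)$ to within $1/m$ in time $n^{(1-\delta)(\log m)/\varepsilon}L^{O(1)}$. This holds even if all sources in $\alpha$ are pairs.*

*Proof.* Put $Q=2^b$ and $t=\lfloor b(1-3/Q)/\varepsilon\rfloor-1$. As $b\to\infty$ we have $b/(t\varepsilon)\to1$. Fix $b$ such that $t\ge1$ and

$$(1-\delta)\frac b{t\varepsilon}\le1-\frac\delta2.\tag{C2}$$

Take a $w$-CNF formula with $N$ variables and $M$ clauses, and let $\mu$ be the greatest number of clauses that one assignment satisfies. Put $\kappa=\lceil\sqrt N\rceil$. After adding unused variables, divide the variables into groups $(u,c)\in[t]\times[\kappa]$, each of size $D=\lceil N/(t\kappa)\rceil$. Use Lemma 5 with the least $e$ such that $2^e\ge Q(D+M)$, and write $T=4^e$. Then $QM\le T=N^{O(1)}$.

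The labels are the $tT$ pairs $(u',h)$ with $u'\in[t]$, together with the $M$ clauses. Thus $\Lambda=tT+M$. Let $S,K_1,\dots,K_\kappa$ be uniform on $\mathbb F_Q$, independent of one another and of the label $J$.

There is one predictor for each group $(u,c)$ and each assignment $a\in\mathbb F_2^D$ to that group. It reports $J$ and one field element:

- At the label $(u',h)$, it reports $K_c+h(a)S$ if $u=u'$, and $0$ otherwise.
- At a clause, it reports $S$ if $a$ satisfies the clause, and $0$ otherwise.

This defines a table with $m=\Lambda Q^{\kappa+1}$ rows and $n=t\kappa2^D$ predictors. Let $\alpha$ consist of all pairs of predictors from a common group. The members of $\alpha^*$ contain one predictor from each group, so they correspond to full assignments.

Consider a pair $a\ne a'$ in group $(u,c)$. At the label $(u,h)$ it determines $S$ if $h(a)\ne h(a')$, and it is independent of $S$ otherwise. At every other label it either displays $S$ or is constant. By Lemma 5, $h(a)=h(a')$ with probability at most $2/Q$. Hence

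$$\nu_0:=\min_{A\in\alpha}\nu(A)\ge(1-2/Q)T.$$

A member of $\alpha^*$ is independent of $S$ at every label $(u',h)$, because each key masks only one of its predictors. At a clause, it determines $S$ if its assignment satisfies the clause and is constant otherwise. Lemma 4 now gives

$$\Pi(\alpha)=\frac{b(\nu_0-\mu)}{tT+M}\ge\frac{b(1-3/Q)}{t+1}\ge\varepsilon .$$

The number $\nu_0$ can be computed in time $(nm)^{O(1)}$. Different values of $\mu$ give values of $\Pi(\alpha)$ at least $b/\Lambda>2/m$ apart. The supposed algorithm therefore determines $\mu$ and decides satisfiability.

Finally,

$$\log m=b\kappa+O(\log N),\qquad\log n=\frac N{t\kappa}+O(\log N).$$

The reduction and the factor $L^{O(1)}$ cost $2^{O(\sqrt N)}$. By Eq. (C2), the total time is at most $2^{(1-\delta/2)N+o(N)}$ for every fixed $w$. This contradicts SETH. ∎

**Theorem 5.** *Assume ETH and fix a channel-based measure. No algorithm, given a table of binary variables and a collection $\alpha$ of pairs, distinguishes $\Pi(\alpha)=0$ from $\Pi(\alpha)\ge0.04$ in time $L^{o(\log L)}$. For every $\delta\in(0,1)$, the same holds with $1-\delta$ in place of $0.04$, for a binary target and predictors whose alphabet size depends only on $\delta$.*

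*Proof.* Divide the $M\ge2$ clauses of a 3-CNF formula into $\kappa=\lceil\sqrt M\rceil$ groups of at most $\kappa$ clauses. For each group $c$, list the assignments to its variables that satisfy all its clauses. There are at most $2^{3\kappa}$ of them.

Encode these assignments as binary vectors. There is one coordinate for each variable $z$ and each pair of groups that both involve $z$. An assignment for group $c$ has its value of $z$ in this coordinate if $c$ belongs to the pair, and $0$ otherwise. This gives sets $V_1,\dots,V_\kappa\subseteq\mathbb F_2^D$ with $D=M^{O(1)}$.

Assignments to the groups are consistent exactly when their vectors sum to zero. The formula is thus satisfiable exactly when $\sum_cv_c=0$ for some choice of $v_c\in V_c$. If some $V_c$ is empty, or all are singletons, we decide this directly.

Otherwise, fix constants $Q=2^b$ and $\eta\in(0,1)$, and write $\theta=1/Q$. Use Lemma 5 with the least $e\ge b$ such that $D/2^e\le\eta$. Draw a fair bit $S$, a map $h$, and $Z,K_1,\dots,K_\kappa\in\mathbb F_Q$, all independent and uniform. If $S=1$, replace $K_\kappa$ by $K_1+\dots+K_{\kappa-1}$, so that the keys sum to zero. For $v\in V_c$, define

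$$R_{c,v}=\begin{cases}K_c+h(v)&\text{if }S=1\text{ or }Z=0,\\ K_c&\text{otherwise.}\end{cases}$$

The table has $m=2\cdot4^eQ^{\kappa+1}$ rows and $n\le\kappa2^{3\kappa}$ predictors. Let $\alpha$ consist of all pairs from a common group. The input has length $2^{O(\sqrt M)}$ and can be built in time $2^{O(\sqrt M)}$.

We next identify the channels of the sources in $\alpha$ and $\alpha^*$. Let $C(p_0,p_1)$ be the binary channel that outputs $1$ with probability $p_s$ when $S=s$. Put $\rho(v)=\Pr[h(v)\ne0]$ and $\rho_0=(1-\eta)(1-\theta)$. Then $\rho(0)=0$, and $\rho_0\le\rho(v)\le1-\theta$ for $v\ne0$.

Given $(S,h,Z)$, any $\kappa-1$ keys are independent and uniform. Consequently, for a source in $\alpha$ or $\alpha^*$, all its predictors but one are jointly uniform and independent of the pair formed by $S$ and the sum of its predictors. The source is therefore equivalent to this sum.

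For each value of $S$, the sum is distributed as a mixture of the uniform distribution and the point mass at zero. It is thus equivalent to the indicator that it is nonzero. Computing the probabilities of that event gives

$$\{R_{c,v},R_{c,v'}\}\ \text{ is equivalent to }\ C\big(\theta\rho(v+v'),\,\rho(v+v')\big),$$

$$\{R_{1,v_1},\dots,R_{\kappa,v_\kappa}\}\ \text{ is equivalent to }\ C\big(1-\theta,\,\rho(v_1+\dots+v_\kappa)\big).$$

Suppose the formula is satisfiable. Then some member of $\alpha^*$ is equivalent to $C(1-\theta,0)$. Replace an output $1$ of this channel by $0$, and an output $0$ by a Bernoulli($\rho$) bit. The result is $C(\theta\rho,\rho)$. Every member of $\alpha$ is therefore a garbling of this member of $\alpha^*$, and Lemma 3(b) gives $\Pi(\alpha)=0$.

Suppose the formula is unsatisfiable. Then every value of $\rho$ in the two displays lies in $[\rho_0,1-\theta]$. The channel $V=C(\theta\rho_0,\rho_0)$ is obtained from $C(\theta\rho,\rho)$ by retaining each output $1$ with probability $\rho_0/\rho$. The channel $C(1-\theta,\rho)$ is obtained from $U=C(1-\theta,\rho_0)$ by replacing the output, with a suitable probability, by a fresh Bernoulli($1-\theta$) bit. Lemma 3(a) gives $\Pi(\alpha)\ge I(S;V)-I(S;U)$.

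This bound depends only on $Q$ and $\eta$. As $\eta\to0$, it tends to the information $c_Q$ carried by $C(\theta(1-\theta),1-\theta)$. Writing $H_2$ for binary entropy,

$$c_2=H_2(3/8)-\tfrac12\big(H_2(1/4)+1\big)>0.048,\qquad\lim_{Q\to\infty}c_Q=1.$$

Choosing $Q$ and then $\eta$ gives the stated gaps. An algorithm with running time $L^{o(\log L)}$ would decide the formula in time $2^{o(M)}$, contradicting ETH. ∎

**Theorem 6.** *Fix a channel-based measure. Given a table with a binary target and a collection $\alpha$, deciding whether $\Pi(\alpha)=0$ is NP-hard. Under SETH, it cannot be decided in time $2^{(1-\delta)n}L^{O(1)}$ for any $\delta\in(0,1)$.*

*Proof.* Fix $r\ge1$ and put $\ell=\lfloor\log\binom{2r}r\rfloor$, so that $2r/\ell\to1$ as $r\to\infty$. Take a $w$-CNF formula with $N$ variables and $M$ clauses, and define $\mu$ as in Theorem 4. Divide its variables into $\lceil N/\ell\rceil$ groups of size at most $\ell$, and add one group with no variables. Give each group a block of $2r$ predictors, and fix a surjection from the $r$-element subsets of the block onto the assignments to the group.

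Let $\alpha$ consist of all $(r+1)$-element subsets of blocks. A member of $\alpha^*$ contains exactly $r$ predictors from each block. It therefore encodes a full assignment, and every full assignment is encoded.

Create $M$ labels for each block and one label for each clause, and let $\Lambda$ be their total number. Each label has a list of *opening sets*. For a block label, these are the $(r+1)$-element subsets of that block. For a clause label, they are the $r$-element subsets of blocks whose assignments satisfy the clause.

Let $S$ be a fair bit and $J$ an independent uniform label. Independently for each opening set of $J$, give its members bits that are uniform subject to having sum $S$ modulo 2, as in [21]. Each predictor reports $J$ and the bits it receives. Given $J$, a source determines $S$ if it contains an opening set, and it is independent of $S$ otherwise. Each label has at most $w4^r$ opening sets. A constant number of random bits therefore suffices for each label, and the table has polynomial size.

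Every $A\in\alpha$ has $\nu(A)\ge M$, with equality in the block that has no variables. For $B\in\alpha^*$, the number $\nu(B)$ counts the clauses satisfied by its assignment. By Lemma 4,

$$\Pi(\alpha)=\frac{M-\mu}{\Lambda},$$

which vanishes exactly when the formula is satisfiable. Taking $w=3$ proves NP-hardness.

For the second claim, choose $r$ with $(1-\delta)2r/\ell\le1-\delta/2$. This choice does not depend on $w$. Since $n=(2r/\ell)N+O(1)$, the supposed algorithm would decide satisfiability in time $2^{(1-\delta/2)N}N^{O(1)}$ for every fixed $w$. This contradicts SETH. ∎
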